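# The Price of Robustness in Order Selection for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Although an information criterion can be tuned to find the true number of regression parameters for weak signals or for strong ones, a robust criterion is asked to do both. We determine how nearly this is possible for $N$ nested linear models with $N$ data points, Gaussian noise of known variance, and signal coefficients drawn independently from a common law. We compare a rule's probability of finding the exact order with the probability that can be guaranteed when the law is known, and take the worst ratio over all orders and laws. As $N\to\infty$, the best achievable ratio is $(e^2+o(1))\log\log N/\log N$ for centred normal laws, and has the same order for all normal laws. For arbitrary laws its exact order is $\sqrt{\log\log N}/(\log N)^{5/4}$. Over all normal laws, the AIC, the BIC and the robust BIC of de Kock and Eggers have ratio $O(N^{-1/2})$.

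## 1 Introduction

Choosing the number of terms in a regression is among the commonest tasks of data analysis, and it is usually settled by the AIC or the BIC. The two suit different circumstances, and the consistency of the second cannot be combined with the minimax prediction rate of the first [1]. De Kock and Eggers [2] pursued another kind of reconciliation. They score a criterion by its *success rate*, the probability of returning exactly the true number $S$ of parameters, when the coefficients are drawn from a normal law. In their simulations, a robust BIC built from radial priors roughly keeps pace with the AIC for a weak signal and with the BIC for a strong one, across the values of $S$. This raises the question of whether one rule can keep pace with the best tuned criterion for every signal and every $S$.

The experiment in [2] is a change-point problem. For a known coefficient law, the limiting success rate and its optimality go back to Hinkley [3] and to Hu and Rukhin [4]. Ritov [5] constructed asymptotically efficient estimators for unknown distributions. Verzelen et al. [6] obtained the oracle localisation rate for a shift in mean whose energy lies above a detection threshold of order $\sqrt{\log\log N}$. These adaptation results concern changes large enough to be detected. We know of no earlier result that gives the fraction of the oracle's success rate that can be retained uniformly, down to zero signal.

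Our goal is to find this fraction, which is a competitive minimax value in the spirit of Feder and Merhav [7]. We work with known Gaussian noise and independent, identically distributed signal coefficients, and let $N\to\infty$. Not knowing the variance of a centred normal law turns out to cost a factor $(1+o(1))\log N/(e^2\log\log N)$. Knowing nothing about the law costs a factor of order $(\log N)^{5/4}/\sqrt{\log\log N}$. In both cases we prove a limit for all rules and construct a rule that attains it.

Several ingredients are borrowed. Bounding a sum of success rates by an integrated maximum likelihood is classical, and the integral is Shtarkov's sum [8]. The iterated logarithm is that of Darling and Erdős [9]. Hartigan [10] noticed that normal mixtures have many almost orthogonal scores, and Jiang and Zhang [11] proved a lower bound of order $\sqrt{\log N}$ for the corresponding likelihood ratio statistic. Sparse nonnegative alternatives are a standard device in minimax testing [12, 13].

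Section 2 defines the problem and treats a known law. Section 3 derives the limits, which are attained in Section 4 for normal laws and in Section 5 for arbitrary laws. Section 6 collects the results and compares the existing criteria with them, and Section 7 discusses their scope.

## 2 Order selection in linear regression

### 2.1 Success rates and efficiency

Consider nested linear models of dimensions $K=1,\dots,N$ for $N$ data points with independent Gaussian errors of known variance. Standardise the data and use an orthonormal basis whose first $K$ vectors span the $K$th model. We assume that the coordinates are

$$z_k=\beta_k+\varepsilon_k,\qquad \beta_k\sim G\ \ (k\le S),\qquad \beta_k=0\ \ (k>S),\qquad \varepsilon_k\sim\mathcal N(0,1), \tag{1}$$

with all variables independent and $1\le S\le N$. The first $S$ coordinates are called signal and the others noise. We write $P_{S,G}$ for the law of the data and $P_0,E_0$ for probability and expectation under pure noise.

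Three classes of laws $G\ne\delta_0$ will be used:

- $\mathcal G_{\rm cen}$ contains the laws $\mathcal N(0,b^2)$.
- $\mathcal G_{\rm nor}$ contains the laws $\mathcal N(a,b^2)$ with $a\in\mathbb R$ and $b\ge0$. This is the family simulated in [2].
- $\mathcal G_{\rm all}$ contains all laws on $\mathbb R$.

Let $F_K^2=\sum_{k\le K}z_k^2$ and $\chi^2=F_N^2-F_K^2$. The AIC and BIC minimise $\chi^2+2K$ and $\chi^2+K\log N$. The robust BIC maximises

$$B_K={}_1F_1\!\left(\tfrac12;\tfrac K2;\tfrac{F_K^2}{2}\right)=\sum_{j\ge0}\frac{(1/2)_j}{j!}\prod_{i=0}^{j-1}\frac{F_K^2}{K+2i}, \tag{2}$$

or, in its large-$K$ form, minimises $\chi^2+K\log(F_K^2/K)+K$.

A *rule* $\hat K$ is any function of the data with values in $\{1,\dots,N\}$, possibly randomised. The success rate that can be guaranteed for a known law, and the *efficiency* of a rule on a class $\mathcal G$, are

$$\pi_N(G)=\sup_{\hat K}\min_S P_{S,G}(\hat K=S),\qquad {\rm eff}_N(\hat K,\mathcal G)=\inf_{G\in\mathcal G}\min_S\frac{P_{S,G}(\hat K=S)}{\pi_N(G)}. \tag{3}$$

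We seek $\rho_N(\mathcal G)=\sup_{\hat K}{\rm eff}_N(\hat K,\mathcal G)$.

Throughout, $N$ is large, $\Lambda=\log N$ and $\ell=\log\log N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Terms $o(1)$ are uniform in $S$ and $G$ over the stated ranges, but may depend on a fixed auxiliary number $\delta$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

The likelihood ratio and squared Hellinger distance of one signal coordinate against noise are

$$L_G(z)=\int e^{\mu z-\mu^2/2}\,G(d\mu),\qquad h=h(G)=\tfrac12E_0\big(\sqrt{L_G}-1\big)^2\in(0,1). \tag{4}$$

The total variation distance $\tau_n$ between $n$ signal and $n$ noise coordinates obeys the usual bounds

$$1-(1-h)^n\le\tau_n\le\sqrt{2nh}. \tag{5}$$

For $G=\mathcal N(a,b^2)$,

$$h=1-\left(\frac{2\sqrt{1+b^2}}{2+b^2}\right)^{1/2}e^{-a^2/(8+4b^2)}\asymp\min(1,a^2+b^4). \tag{6}$$

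When $a=0$,

$$L_G(z)=e^{\theta z^2-\kappa(\theta)},\qquad \theta=\frac{b^2}{2(1+b^2)},\qquad \kappa(\theta)=-\tfrac12\log(1-2\theta), \tag{7}$$

where $0\le\kappa(\theta)-\theta\le\theta^2/(1-2\theta)$.

### 2.2 Known coefficient law

The limiting success rate for a known law is the classical quantity [3, 4]

$$\Pi(G)=\exp\Big[-\sum_{n\ge1}\frac{1-\tau_n}{n}\Big]. \tag{8}$$

We need a comparison with $\pi_N(G)$ that is uniform in $G$.

Put $W_K=\sum_{k\le K}\log L_G(z_k)$. The *likelihood rule* returns the first maximiser of $W_1,\dots,W_N$ and is Bayes for uniform $S$. Its success rate at $S$ is $p_{S-1}q_{N-S}$. Here $p_m$ is the probability that $W_1,\dots,W_m>0$ under signal, and $q_m$ is the probability that $W_1,\dots,W_m\le0$ under noise.

The Sparre Andersen identity [14, Section XII.7] states that, for any random walk and $0\le t<1$,

$$\sum_{m\ge0}t^mP(W_1,\dots,W_m>0)=\exp\sum_{n\ge1}\frac{t^n}{n}P(W_n>0),$$

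and likewise with $\le$ in place of $>$. The signal probability of $W_n>0$ and the noise probability of $W_n\le0$ sum to $1+\tau_n$. Hence $A_m=\sum_{i=0}^mp_iq_{m-i}$ satisfies

$$\sum_{m\ge0}A_mt^m=\frac{f(t)}{(1-t)^2},\qquad f(t)=\exp\Big[-\sum_{n\ge1}\frac{t^n(1-\tau_n)}n\Big]. \tag{9}$$

The sequences $p_m,q_m$ decrease, and letting $t\uparrow1$ gives $p_\infty q_\infty=f(1)=\Pi$. The likelihood rule therefore succeeds with probability at least $\Pi$ at every $S$. Since it is Bayes, $\pi_N\le A_{N-1}/N$.

Summing its success rates also gives $A_m=E_0\max_{1\le K\le m+1}e^{W_K}=E_0\max_{0\le K\le m}e^{W_K}$. By a change of measure and time reversal,

$$\Delta_m:=A_m-A_{m-1}=E_{\rm signal}\Big(1-\max_{1\le K\le m}e^{-W_K}\Big)_+,\qquad \Delta_0:=1.$$

Thus $\Delta_m$ decreases, and its limit is $\Pi$ by Eq. (9). It follows that

$$A_{N-1}-N\Pi\le\sum_{m\ge0}(\Delta_m-\Pi)=-f'(1)=\Pi\sum_{n\ge1}(1-\tau_n)\le\Pi/h.$$

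The first bound in Eq. (5) gives $\Pi\ge h$. The second gives

$$\Pi\le f(e^{-h})\le h\exp\sum_{n\ge1}e^{-nh}\sqrt{2h/n}\le he^{\sqrt{2\pi}}<13h.$$

Altogether, for every $G$ and $N$,

$$h\le\Pi\le13h,\qquad \Pi\le\pi_N\le\Pi+13/N. \tag{10}$$

For $G=\mathcal N(0,b^2)$ the likelihood rule minimises $\chi^2+\lambda K$ with $\lambda=(1+b^{-2})\log(1+b^2)$. The AIC and BIC are therefore the likelihood rules for two particular signal strengths.

To evaluate $\Pi$ for small $b$, compare $G$ with $\delta_a$, where $a=\sqrt2\,\theta$. It is known [15, Chapter IV] that

$$\Pi(\delta_a)=\exp\Big[-2\sum_{n\ge1}n^{-1}\bar\Phi(a\sqrt n/2)\Big]\sim a^2/2\qquad(a\to0).$$

By Eq. (5), the indices with $n\theta^2\notin[1/M,M]$ contribute $O(M^{-1/2})$ to the difference between the two sums in Eq. (8). For fixed $M$, the two versions of $\tau_n$ differ by $o(1)$ uniformly over the other indices, by the central limit theorem. Letting $\theta\to0$ and then $M\to\infty$, we obtain

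$$\Pi\big(\mathcal N(0,b^2)\big)\sim\theta^2\qquad(b\to0). \tag{11}$$

## 3 Limits on efficiency

For each $S$ in some set of orders, choose a law $G_S\in\mathcal G$, possibly at random. Let $R_S$ be the average over $G_S$ of $\prod_{k\le S}L_{G_S}(z_k)$. By Eq. (10), a rule's success rate is at least its efficiency times $\Pi(G_S)$. We average this inequality over $G_S$ and sum over $S$. The events $\{\hat K=S\}$ are disjoint, so for any event $A$ determined by the data,

$$\rho_N(\mathcal G)\sum_SE\,\Pi(G_S)\le E_0\big[\mathbf 1_A\max_SR_S\big]+\sum_SE\,P_{S,G_S}(A^c). \tag{12}$$

### 3.1 Unknown signal strength

For $\Lambda\le S\le N$, take the centred normal law with $\theta=(S\ell)^{-1/2}$, and let $A$ be the whole sample space. By Eq. (11), the sum on the left of Eq. (12) is $(1+o(1))\Lambda/\ell$. By Eq. (7),

$$R_S^{\,\ell}\le\exp\big[\sqrt{\ell/S}\,(F_S^2-S)\big].$$

Fix $\delta\in(0,1)$ and cover the orders by at most $C\Lambda/\delta$ intervals $[x,(1+\delta)x]$ with $x\ge\Lambda$. On one such interval, $R_S^{\,\ell}\le1+e^{u(F_S^2-S)}$ with $u=\sqrt{\ell/x}=o(1)$. Doob's $L^2$ inequality for the submartingale $e^{u(F_S^2-S)/2}$ bounds the expected maximum of $R_S^{\,\ell}$ on this interval by

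$$1+4\exp\big[(1+\delta)x(\kappa(u)-u)\big]=e^{(1+\delta+o(1))\ell}.$$

Summing over the intervals and applying Jensen's inequality gives $E_0\max_SR_S\le e^{2+\delta+o(1)}$. Since $\delta$ is arbitrary,

$$\rho_N(\mathcal G_{\rm nor})\le\rho_N(\mathcal G_{\rm cen})\le(e^2+o(1))\,\ell/\Lambda. \tag{13}$$

### 3.2 Unknown coefficient law

A stronger signal can be hidden by placing rare coefficients at unknown magnitudes. Set

$$d=\lfloor\sqrt\Lambda/20\rfloor,\qquad p=\lceil\ell\rceil,\qquad q=(dp)^{-1/2},$$

and let $\omega_1,\dots,\omega_d$ be independent Bernoulli variables of mean $q$. For each power of two $n\in[\sqrt N,N]$ and all $S\in(n/2,n]$, use the law with mass $\omega_je^{-j^2/2}/(4\sqrt n)$ at $j=1,\dots,d$ and the remaining mass at zero. Then

$$g:=L_G-1=\frac1{4\sqrt n}\sum_j\omega_je_j,\qquad e_j(z)=e^{-j^2/2}\big(e^{jz-j^2/2}-1\big),$$

and

$$0\le E_0e_ie_j=e^{-(i-j)^2/2}-e^{-(i^2+j^2)/2},\qquad E_0e_j^2\ge\tfrac12. \tag{14}$$

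Put $T=3\sqrt\Lambda$. On $[-T,T]$ we have $|e_j|\le N^{3/20}$, and everywhere $e_j^2(z)\phi(z)\le\phi(z-2j)+\phi(z)$. Consequently

$$\sup_{|z|\le T}|g|\le dN^{-1/10},\qquad E_0\big[(1+g^2)\mathbf 1\{|z|>T\}\big]\le N^{-4}. \tag{15}$$

It follows that $h\ge(E_0g^2-N^{-4})/10$, whose average over $\omega$ is at least $cdq/n$. There are between $\Lambda/2$ and $\Lambda$ values of $n$, so Eq. (10) gives

$$\sum_SE\,\Pi(G_S)\ge c\Lambda dq\ge c\Lambda^{5/4}/\sqrt\ell. \tag{16}$$

Take $A=\{\max_k|z_k|\le T\}$. The last sum in Eq. (12) is then at most $N^{-2}$. For fixed $n$, define

$$\tilde g=g\mathbf 1_{[-T,T]}-E_0\big[g\mathbf 1_{[-T,T]}\big],\qquad M_K=E_\omega\prod_{k\le K}\big(1+\tilde g(z_k)\big).$$

By Eq. (15), $|\tilde g|\le N^{-1/20}$ everywhere and $|g-\tilde g|\le N^{-4}$ on $[-T,T]$. Thus $M_K$ is a positive martingale under $P_0$, and $R_S\le2M_S$ on $A$.

To bound its $p$th moment, take $p$ independent copies $\omega^{(r)}$, with corresponding functions $g_r$. We expand the product below. The linear terms vanish, and each term of degree three or more is at most $N^{-1/20}\max_rE_0\tilde g_r^2\le N^{-1/20}d^2/n$. Hence

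$$E_0\prod_{r=1}^p(1+\tilde g_r)\le1+\sum_{r<s}E_0g_rg_s+p^2N^{-4}+2^pN^{-1/20}d^2/n.$$

The last two terms are $o(1/n)$. With $m_j=\sum_r\omega_j^{(r)}$, Eq. (14) now gives

$$E_0M_n^p\le2E_\omega\exp\Big\{\frac1{16}\Big[\sum_j\binom{m_j}2+\sum_{t\ge1}e^{-t^2/2}\sum_{j\le d-t}m_jm_{j+t}\Big]\Big\}. \tag{17}$$

We use $m_jm_{j+t}\le\binom{m_j+m_{j+t}}2$. For each $t$, the pairs $\{j,j+t\}$ split by the parity of $\lfloor j/t\rfloor$ into two families of disjoint pairs. The square bracket in Eq. (17) is therefore at most a weighted sum of expressions $\sum_B\binom{m_B}{2}$. In each of these, $B$ ranges over disjoint sets of size at most two and $m_B=\sum_{j\in B}m_j$. The total weight is $1+2\sum_te^{-t^2/2}<3$. Jensen's inequality and independence yield

$$E_0M_n^p\le2\Big[E\exp\Big(\tfrac3{16}\tbinom Z2\Big)\Big]^d,\qquad Z\sim{\rm Bin}(2p,q).$$

For $2\le k\le2p$ we have $\binom k2\le1+(k-2)(p+1)$. Moreover $2pq\,e^{3(p+1)/16}\to0$. Therefore

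$$E\exp\Big(\tfrac3{16}\tbinom Z2\Big)\le1+\sum_{k=2}^{2p}\frac{(2pq)^k}{k!}e^{\frac3{16}\binom k2}\le1+4p^2q^2,$$

and $E_0M_n^p\le2e^{4p}$. Doob's $L^p$ inequality, summed over the values of $n$, gives

$$E_0\big[\mathbf 1_A\max_SR_S\big]\le\frac{2p}{p-1}\big(2\Lambda e^{4p}\big)^{1/p}\le C.$$

Together with Eqs. (12) and (16), this proves

$$\rho_N(\mathcal G_{\rm all})\le C\sqrt\ell/\Lambda^{5/4}. \tag{18}$$

## 4 Selection rules for normal laws

Our rules are random mixtures of a few components. One of them is a *blind guess*, which ignores the data and returns $K$ with probability at least

$$c\Big(\frac1N+\frac1{K\Lambda}+\frac1{K\log^2(2K)}\Big). \tag{19}$$

This is possible because each term has a bounded sum over $K\le N$. The efficiencies we seek tend to zero, so the first term covers the $13/N$ in Eq. (10) whenever the blind guess has a fixed positive weight. It will therefore suffice to compare the rest of each success rate with $\Pi$.

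### 4.1 From tests to selection rules

Suppose that for each $n\le N$ we have two tests of pure noise based on $n$ coordinates. The *window test* has size at most $1/3$. The *screening test* has size at most $\alpha=1/(20\Lambda)$, and its power against $G$ is denoted by $s_n$. Any randomisation is independent between applications. We form a rule in two stages.

1. Apply the screening tests to the blocks $(2^j,2^{j+1}]$, $j\ge0$, contained in $[1,N]$. Let $J'$ be the first index with a rejection, or $\infty$ if there is none. Toss a fair coin, and set $J=J'$ if it shows heads and $J'<\infty$, and $J=0$ otherwise. Draw $D\ge0$ independently with $P(D=i)=1/((i+1)(i+2))$, and put $n=2^{J+D+2}$.
2. Apply the window test to each window $(in,(i+1)n]$, $i\ge1$, contained in $[1,N]$. Score $+1$ for rejection and $-1$ for acceptance, and let $\hat\imath\ge0$ maximise the sum of the first $\hat\imath$ scores. Return a uniform integer from $((\hat\imath-1)n,(\hat\imath+2)n]$, replacing it by $1$ if it lies outside $[1,N]$.

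To analyse the rule, fix $G$ and $S\ge2$. Let $n^*\ge2$ be such that the window test has power at least $2/3$ for all $n\in(n^*,2n^*]$ with $n\le N$. Let $m=2^{j_0}$ be the largest power of two with $2m\le\min(S,n^*)$.

First run the second stage with the fixed length $n=4m$. The number of windows consisting entirely of signal is $i^*=\max(0,\lfloor S/n\rfloor-1)$, and $i^*n<S<(i^*+2)n$. If $i^*\ge1$, then $n^*<n\le2n^*$, so these windows are rejected with probability at least $2/3$. Windows with index at least $i^*+2$ are pure noise.

A $\pm1$ walk with upward probability at least $2/3$ stays strictly positive with probability at least $1/3$. Apply this to the scores read backwards from $i^*$, and to the negated scores read forwards from $i^*+2$. With probability at least $1/9$ we get $\hat\imath\in\{i^*,i^*+1\}$. The second stage thus succeeds with probability at least $1/(27n)$.

For the first stage, let $j_1$ be the smaller of $j_0$ and the least $j\ge0$ with $2^{j+1}h>1/200$. Then $j_0-j_1\le C\log(2+mh)$, and Eq. (5) gives

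$$P_{S,G}(J'<j_1)\le\alpha\log_2N+1/10<1/4.$$

Hence either $P(j_1\le J'<j_0)\ge1/4$ or $P(J'\ge j_0)\ge1/2$. In the latter case, independence of the blocks gives $P(J'=j_0)\ge s_m/2$.

The length $4m$ is chosen if the coin shows heads and $J'+D=j_0$, or if it shows tails and $D=j_0$. These events involve only the first $2m$ coordinates, which the second stage does not use. We conclude that

$$P_{S,G}(\hat K=S)\ge\frac cm\left[\min\Big\{s_m,\frac1{\log^2(2+mh)}\Big\}+\frac1{\log^2(2m)}\right]. \tag{20}$$

### 4.2 Normal laws

Consider the test that rejects for large $\sum z_k^2$ on $m\ge\Lambda^3$ coordinates, with size $\alpha'=\Lambda^{-\gamma+o(1)}$ for a fixed $\gamma\in(0,1]$. The Berry–Esseen error is $O(\Lambda^{-3/2})=o(\alpha')$, so the critical value is $m+(2+o(1))\sqrt{\gamma m\ell}$. For $G=\mathcal N(0,b^2)$ with $\theta\le1/4$, we bound the likelihood ratio from below on the rejection region and obtain

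$${\rm power}\ge\alpha'\exp\big[(2+o(1))\,\theta\sqrt{\gamma m\ell}-2m\theta^2\big]. \tag{21}$$

Now apply Section 4.1 separately to the tests that reject for large $\sum z_k^2$, for large $\sum z_k$, and for large $-\sum z_k$, with sizes exactly $1/3$ and $\alpha$. Let $\hat K_1$ choose among the three resulting rules with equal probabilities. For $G=\mathcal N(a,b^2)$, put $n^*=C_1/h$ with a large constant $C_1$, so that $mh\le C_1$.

If $|a|\le b^2$, then $h\asymp\min(1,b^4)$ and we use the first rule. Its tests have at least the power they have at $a=0$. Chebyshev's inequality gives window power at least $2/3$ for $n>n^*$. If $m\ge\Lambda^3$, then $\theta\asymp\sqrt h=o(1)$, and Eq. (21) gives $s_m\ge c\alpha\,e^{c\sqrt{mh\ell}}$.

If $a>b^2$, then $h\asymp\min(1,a^2)$ and we use the second rule. Since $\sum z_k\sim\mathcal N(na,n(1+b^2))$, the window power is again at least $2/3$ for $n>n^*$. Let $u=\bar\Phi^{-1}(\alpha)\sim\sqrt{2\ell}$. If $m\ge\Lambda^3$, then $a\sqrt m\le C<u$, and

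$$s_m\ge\bar\Phi(u-a\sqrt m)\ge\alpha e^{ua\sqrt m-ma^2/2}\ge c\alpha\,e^{c\sqrt{mh\ell}}.$$

The case $a<-b^2$ is symmetric.

The lower bound on $s_m$ is $\Lambda^{-1+o(1)}$, so it is also a lower bound for the minimum in Eq. (20). When $m<\Lambda^3$, the last term in that bracket is at least $c/\ell^2$, which is larger still. Thus, for all $S\ge2$ and $G\in\mathcal G_{\rm nor}$,

$$P_{S,G}(\hat K_1=S)\ge c\,\frac{h\ell}\Lambda\,\frac{e^{cx}}{x^2},\qquad x=\sqrt{mh\ell}. \tag{22}$$

The last factor is bounded away from zero, and the blind guess handles $S=1$. An equal mixture of $\hat K_1$ and the blind guess therefore shows that

$$\rho_N(\mathcal G_{\rm nor})\ge c\,\ell/\Lambda. \tag{23}$$

### 4.3 The sharp constant for centred laws

Fix $\delta\in(0,1/10)$ and let $G\in\mathcal G_{\rm cen}$. If $S\ge2$ and $Sh\ge\delta^2$, then $x\ge\delta\sqrt\ell/2$ in Eq. (22). The success rate of $\hat K_1$ then exceeds $\Pi\ell/\Lambda$ by a factor that tends to infinity. The same holds for the third term of the blind guess if $S=1$, or if $S<\Lambda^4$ and $Sh<\delta^2$, because that term is then at least $ch/\ell^2$.

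Only the range $S\ge\Lambda^4$, $Sh<\delta^2$ remains. For each $K$, apply the sum-of-squares test of size $\alpha'=\Lambda^{\delta-1}$ to the coordinates $\delta K<k\le K$, and set

$$w_K=\frac{1-\delta}{\alpha'K\Lambda}\,\mathbf 1\{\text{the test rejects}\}.$$

The rule $\hat K_2$ returns $K$ with probability $w_K$ whenever $w_1+\dots+w_K\le1$. Any remaining probability is assigned to $K=1$.

For every $K$ we have the deterministic bound

$$\sum_{\delta K<K'\le K}w_{K'}\le\big(1+\log(1/\delta)\big)\Lambda^{-\delta}=o(1).$$

Also, $w_K$ is independent of all the $w_{K'}$ with $K'\le\delta K$. Under $P_0$, the sum $V=\sum_{K\le\delta S}w_K$ thus has mean at most $1-\delta+o(1)$ and variance $o(1)$. Chebyshev's inequality and Eq. (5) give

$$P_{S,G}(V>1-\delta/2)\le o(1)+\sqrt{2Sh}\le2\delta.$$

On the complementary event $w_1+\dots+w_S\le1$, and that event is independent of $w_S$. The test defining $w_S$ uses at least $(1-\delta)S$ coordinates, and $S\theta^2\le C\delta^2$. Eq. (21) yields

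$$P_{S,G}(\hat K_2=S)\ge\frac{1-3\delta}{S\Lambda}\exp\big[2(1-2\delta)\theta\sqrt{S\ell}-C\delta^2\big]\ge(1-C\delta)\,e^2\theta^2\frac\ell\Lambda,$$

where the last step uses $e^{2y}\ge e^2y^2$ for $y\ge0$. In this range $\theta^2=(1+o(1))\Pi$ by Eq. (11).

Mix $\hat K_2$, $\hat K_1$ and the blind guess with weights $1-2\delta$, $\delta$ and $\delta$. Letting $N\to\infty$ and then $\delta\to0$, we obtain

$$\rho_N(\mathcal G_{\rm cen})\ge(e^2-o(1))\,\ell/\Lambda. \tag{24}$$

## 5 Selection rule for arbitrary laws

### 5.1 Reduction to a few scores

We first show that $O(T)$ fixed linear functionals control every normal mixture on almost all of $[-T,T]$. Let $T\ge10$ and $M=\lceil T\rceil$. Cut $[-T,T]$ into $2M$ *coarse intervals* of length $w=T/M$. Cut each of the two outermost coarse intervals on either side into $M$ equal pieces. The resulting partition has at most $6M$ *cells* $I$. Put $T'=T-T/M^2$ and, for arbitrary $G$,

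$$g=L_G-1,\qquad \Theta^2=\sum_I\frac1{|I|}\Big(\int_Ig\sqrt\phi\Big)^2. \tag{25}$$

The function $g$ is smooth and convex. By the mean value theorem, the cells $[-4w,-3w]$, $[-2w,-w]$, $[w,2w]$ and $[3w,4w]$ contain points $x_1,\dots,x_4$ at which $|g|\le C\Theta$. On $[x_2,x_3]$, the derivative $g'$ lies between the slopes of the chords over $[x_1,x_2]$ and $[x_3,x_4]$. Hence $|g(0)|+|g'(0)|\le C\Theta$.

Taylor's formula gives $g(z)=g(0)+g'(0)z+z^2k(z)$, where

$$k(z)=\int_0^1(1-t)\int\mu^2e^{t\mu z-\mu^2/2}\,G(d\mu)\,dt$$

is a positive mixture of exponentials. For any $z_0$, so is $k(z)\sqrt{\phi(z)}\,e^{(z-z_0)^2/4}$. On any interval of length at most three, $k\sqrt\phi$ is therefore within a constant factor of a positive convex function.

The maximum of a convex function on an interval $B$ is at most its minimum on one of the two adjacent intervals $B'$ of the same length. In addition, $\sup_Bz^2\le28|B'|^{-1}\int_{B'}z^2$. For $r=z^2k\sqrt\phi$ and $|B|\le1$, one of the two neighbours thus satisfies

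$$\int_Br^2\le\frac C{|B'|}\Big(\int_{B'}r\Big)^2.$$

Cover $[-T',T']$ by the coarse intervals other than the outermost one on each side, together with the cells inside those two outermost intervals, omitting the two end cells. Both neighbours of every interval in this cover are unions of cells, and each cell lies in at most four such neighbours. By the Cauchy–Schwarz inequality,

$$\int_{-T'}^{T'}r^2\le C\sum_I\frac1{|I|}\Big(\int_Ir\Big)^2.$$

The difference $g\sqrt\phi-r=(g(0)+g'(0)z)\sqrt\phi$ has $L^2(\mathbb R)$ norm at most $C\Theta$, so the right side is at most $C\Theta^2$. Using also $k\ge0$, we conclude that for every $G$

$$\int_{-T'}^{T'}g^2\phi\le C\Theta^2,\qquad g(z)\ge-C\Theta(1+|z|). \tag{26}$$

### 5.2 Window and screening tests

We next construct tests of the sizes required in Section 4.1 such that, for every $G$ with $\Lambda^{1/5}\le nh\le\Lambda^{1/3}$,

$$s_n\ge c\,nh\sqrt\ell\,\Lambda^{-5/4},\qquad\text{and the window power is at least }2/3\text{ if }nh\ge C_1\Lambda^{1/4}. \tag{27}$$

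Here $C_1$ is again a large constant. For $n<\Lambda^{1/5}$ no power is required, and the tests always accept.

Otherwise put $\nu=n/2$ and use a Poisson number of coordinates with mean $\nu$, accepting if this number exceeds $n$. That event has probability at most $e^{-cn}=o(\Lambda^{-2})$. We may therefore analyse a Poisson process of intensity $\nu L_G\phi$. Let

$$\sigma=\nu\int_{L_G>2}L_G\,\phi.$$

Both tests reject on the event $U$ that some half-line $H$ contains more than $\frac32\nu P_0(H)+\ell^2/20$ points. Under noise, the counts in growing half-lines form a unit-rate Poisson process $\mathsf N_t$ in the time $t=\nu P_0(H)$. Since $\exp(\mathsf N_t/2-3t/4)$ is a supermartingale, $P_0(U)\le2e^{-\ell^2/40}=o(\alpha)$.

By convexity, $\{L_G>2\}$ consists of at most two half-lines. If $\sigma\ge\ell^2$, one of them has expected count $\lambda\ge\ell^2/2$ and threshold at most $0.85\lambda$. Then $U$ has probability $1-o(1)$, and Eq. (27) holds. We may thus assume $\sigma<\ell^2$.

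Define $T>0$ by $\nu\phi(T)=T$, so that $10\le T\le\sqrt{2\log n}$, and take the cells of Section 5.1. There are at most $C\sqrt\Lambda$ of them, and $\nu P_0(|z|>T')\le C$. The functions $\psi_I=\mathbf 1_I/\sqrt{|I|\phi}$ are orthonormal under noise and satisfy $\psi_I^2\le2\nu$. The scores

$$X_I=\nu^{-1/2}\Big(\sum_k\psi_I(z_k)-\nu E_0\psi_I\Big)$$

are independent. Their means and variances are

$$t_I=\sqrt{\nu/|I|}\int_Ig\sqrt\phi,\qquad v_I=\frac1{|I|}\int_IL_G,$$

and their fourth cumulants are at most $2v_I$. In particular $\|t\|^2=\nu\Theta^2$.

We have $(\sqrt{L_G}-1)^2\le g^2$ and also $(\sqrt{L_G}-1)^2\le1+L_G\mathbf 1\{L_G>2\}$. Using the first bound on $[-T',T']$ and the second outside it, Eq. (26) gives $2\nu h\le C\|t\|^2+C+\sigma$.

For the converse, split $g$ according to whether $L_G\le2$. By Bessel's inequality the first part contributes at most $C\sqrt{\nu h}$ to $\|t\|$. The second contributes at most $\sqrt2\,\sigma$, because $\psi_I^2\le2\nu$. Hence $\|t\|^2\asymp nh$. The same splitting, and the second bound in Eq. (26), give

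$$\sum_I(v_I-2)_+\le2\sigma,\qquad \sum_I(1-v_I)_+\le CT^2\Theta\le C\|t\|.$$

Put $\xi_I=X_I^2-1$ and $\mu_I=E\xi_I=t_I^2+v_I-1$. Since ${\rm var}\,\xi_I\le4v_I+4v_I^2+8t_I^2v_I$, we obtain

$$\sum_I\mu_I\ge c\,nh,\qquad \sum_I(\mu_I)_-\le C\Lambda^{1/6},\qquad \sum_I{\rm var}\,\xi_I\le C(\sqrt\Lambda+\ell^4+\ell^2nh)\le C\sqrt\Lambda. \tag{28}$$

Under noise the $\xi_I$ have mean zero and obey the same variance bound.

The window test rejects on $U$ or when $\sum_I\xi_I>C_2\Lambda^{1/4}$. Chebyshev's inequality gives the required size for a large constant $C_2$, and then the required power for a large constant $C_1$.

For the screening test, put $\eta=c_0\sqrt\ell\,\Lambda^{-1/4}$ and

$$Y=\frac\alpha2\prod_I(1+\eta\xi_I)>0.$$

The test rejects on $U$, and otherwise with probability $\min(1,Y)$. Its size is at most $\alpha/2+o(\alpha)$. By Eq. (28), $\eta\sum_I(\mu_I)_-=o(1)$. For a small enough constant $c_0$, independence therefore gives

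$$EY\ge\frac\alpha4\,\eta\sum_I\mu_I\ge c\,nh\sqrt\ell\,\Lambda^{-5/4},\qquad \frac{EY^2}{(EY)^2}\le\exp\Big(4\eta^2\sum_I{\rm var}\,\xi_I\Big)\le\sqrt\Lambda.$$

By the Cauchy–Schwarz inequality, the power is at least

$$E\frac Y{1+Y}\ge\frac{(EY)^2}{EY+EY^2}\ge\tfrac12\min\big(EY,\Lambda^{-1/2}\big).$$

Since $nh\sqrt\ell\,\Lambda^{-5/4}\le\Lambda^{-1/2}$, this proves Eq. (27).

### 5.3 Efficiency of the rule

Use these tests in Section 4.1 and mix the resulting rule equally with the blind guess. If $Sh\le\Lambda^{1/4}/\sqrt\ell$, the second term of Eq. (19) is at least $ch\sqrt\ell\,\Lambda^{-5/4}$.

Otherwise $S\ge2$, and we take $n^*=C_1\Lambda^{1/4}/h$. Then $\Lambda^{1/4}/(4\sqrt\ell)\le mh\le C_1\Lambda^{1/4}$, so Eqs. (20) and (27) give a success rate of at least

$$\frac cm\min\big(mh\sqrt\ell\,\Lambda^{-5/4},\ \ell^{-2}\big)=ch\sqrt\ell\,\Lambda^{-5/4}.$$

By Eq. (10),

$$\rho_N(\mathcal G_{\rm all})\ge c\sqrt\ell/\Lambda^{5/4}. \tag{29}$$

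## 6 Results

Eqs. (13), (18), (23), (24) and (29) together prove the main result.

**Theorem.** *In the model (1), with efficiency defined by Eq. (3), as $N\to\infty$,*

$$\rho_N(\mathcal G_{\rm cen})=(e^2+o(1))\frac{\log\log N}{\log N},\qquad \rho_N(\mathcal G_{\rm nor})\asymp\frac{\log\log N}{\log N},\qquad \rho_N(\mathcal G_{\rm all})\asymp\frac{\sqrt{\log\log N}}{(\log N)^{5/4}}.$$

Section 3.1 compared success rates only with $\Pi$, which a fixed-penalty criterion achieves at every order. Consequently, for every rule there are an order, a centred normal law and a penalty $\lambda$ for which the criterion $\chi^2+\lambda K$ succeeds at least $(1-o(1))\log N/(e^2\log\log N)$ times as often.

The theorem is unchanged if rules must be deterministic. The density of $z_1$ has a derivative of $L^1$ norm at most one, so it is within $N^{-2}$ in total variation of its histogram of mesh $N^{-2}$. Under the histogram, the position of $z_1$ in its bin is uniform, and its digits can be split into a new position and an independent random seed. Using these changes success rates by $O(N^{-2})$, and efficiencies by $O(1/N)$ since $\pi_N\ge1/N$.

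We now compare the existing criteria with the theorem.

*The AIC and BIC.* Take $S=N$ and $G=\mathcal N(0,1/2)$, for which $\pi_N\ge c$. Either criterion can succeed only if $\sum_{k=2}^Nz_k^2\ge2(N-1)$. The summands have mean $3/2$, so this has probability at most $e^{-cN}$.

*The exact robust BIC.* Take $S=1$ and $G=\mathcal N(0,1/\Lambda)$, for which $\pi_N\ge c\Lambda^{-2}$. Except with probability at most $e^{-\Lambda^2/4}$, we have $F_N^2\ge N-\Lambda\sqrt N$. For $K=N$, each product in Eq. (2) with $j\le\sqrt N/\Lambda$ is then at least $c$. As $(1/2)_j/j!\ge c/\sqrt{j+1}$, it follows that $B_N\ge cN^{1/4}\Lambda^{-1/2}$. On the other hand, $B_1=e^{z_1^2/2}$ exceeds $y\ge1$ with probability at most $y^{-1/(1+1/\Lambda)}$. The efficiency is thus at most $N^{-1/4+o(1)}$.

*All radial criteria.* Suppose that a rule depends on the data only through $z_1^2,\dots,z_N^2$. This includes all forms of the robust BIC, and every Bayes factor whose prior is invariant under separate orthogonal transformations of model space and noise space. Such a rule has the same success rates for $\delta_a$ as for $G'=(\delta_a+\delta_{-a})/2$. With $a=N^{-1/4}$ we have $h(G')\le(\cosh a^2-1)/2\le1/N$. By Eq. (10), the success rate at some order is at most $26/N$, whereas $\pi_N(\delta_a)\ge1-e^{-a^2/8}\ge cN^{-1/2}$.

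The resulting bounds on efficiency are as follows.

| Rule | $\mathcal G_{\rm cen}$ | $\mathcal G_{\rm nor}$ | $\mathcal G_{\rm all}$ |
|---|---|---|---|
| AIC and BIC | $\le e^{-cN}$ | $\le e^{-cN}$ | $\le e^{-cN}$ |
| Robust BIC, Eq. (2) | $\le N^{-1/4+o(1)}$ | $\le CN^{-1/2}$ | $\le CN^{-1/2}$ |
| Any radial criterion | $\le(e^2+o(1))\ell/\Lambda$ | $\le CN^{-1/2}$ | $\le CN^{-1/2}$ |
| Best rule | $(e^2+o(1))\ell/\Lambda$ | $\asymp\ell/\Lambda$ | $\asymp\sqrt\ell/\Lambda^{5/4}$ |

## 7 Discussion and conclusions

Three effects set the price of robustness. First, a rule must share its probability among about $\log N$ scales of the true order, each with a weak signal that resembles noise. Second, it can favour the scale at which the data look least like noise, which recovers a power of $\log\log N$. Third, an unrestricted law can depart from noise in about $\sqrt{\log N}$ almost orthogonal directions, and searching them costs the square root of that number. This last factor raises the exponent from $1$ to $5/4$.

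The results are asymptotic and concern ratios. The hardest cases are weak signals for which even the oracle's success rate is small, so there is no conflict with the simulations at $N=32$ in [2]. Our rules were designed for the worst case and are not offered as practical criteria. However, mixing any criterion with one of them at a fixed weight $\epsilon>0$ gives the optimal order of efficiency, while retaining a fraction $1-\epsilon$ of the criterion's success rate at every order and law.

We have not determined the sharp constants for $\mathcal G_{\rm nor}$ and $\mathcal G_{\rm all}$, or the efficiency of the large-$K$ form of the robust BIC on $\mathcal G_{\rm cen}$. Unknown noise variance and coefficient laws that vary with $k$ also lie outside the present analysis.
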